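# A short proof of the decay of correlations in the Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How strongly are two tokens correlated in a language generated by a random hierarchical grammar? Cagnetta and Wyart answered this question for the Random Hierarchy Model, and built a theory of next-token prediction on the answer. Their derivation enumerates more than forty configurations of three or four production rules. We give a short proof with no such enumeration. It rests on the variance of a sample drawn without replacement, one fourth-moment inequality and the Cauchy–Schwarz inequality. The proof is self-contained, keeps the true marginal distribution of the hidden symbols and gives an explicit relative error. This error is uniform in the depth of the grammar, its branching factor and the density of its rules.

## 1 Introduction

Hierarchical structure leaves a trace in the statistics of text. When sentences are generated along a tree, distant tokens communicate only through a common ancestor, and their correlation can decay as a power of their distance [1]. Cagnetta and Wyart [2] proposed that this decay sets the amount of data a language model needs: a level of the hierarchy is learnt when the associated correlations rise above the sampling noise.

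Their analysis uses the Random Hierarchy Model (RHM) [3], a grammar with $v$ symbols per level and $m$ random rules per symbol, each producing $s$ symbols. Its main mathematical result [2, Eq. (8)] concerns two tokens whose lowest common ancestor (LCA) is at level $\ell$. For large $v$ and $m$, the variance of their correlation over realisations of the grammar is

$$
\big\langle C(\mu,\nu)^2\big\rangle\simeq\frac{1-m/v^{s-1}}{v^3m^{2\ell-1}} . \tag{1}
$$

The derivation [2, Apps. C and D] meets two obstacles. First, subtracting the product of the marginals creates a three-point function of the rules, which is split into 20 cases. Second, the two branches below the LCA use the same rules. This creates four-point functions, which are split into 24 cases. In this work, we remove each obstacle with one inequality.

### 1.1 Our contributions

- We prove Eq. (1) for every pair of positions and every pair of vocabulary entries, with an explicit error (Theorem 1). The same proof covers hidden symbols, and hence tuple-token correlations.
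- We show, by conditioning on one entry of each rule, that the product of the centred marginals is negligible. This replaces the three-point computation.
- We describe each branch by a single vector and show that its norm concentrates. The dependence between the two branches then becomes irrelevant, which replaces the four-point computation.
- We avoid two approximations made in [2]: taking the marginal of the LCA to be uniform, and treating different positions within a rule as independent.

### 1.2 Additional related works

Eq. (1), the tuple-token formula and the idea of proceeding one level at a time come from [2], which builds on the root-token calculation of [3]. Later works extend the calculation to tuples of hidden symbols [4] and to nonuniform rule probabilities [5], and study the analogous transition matrices for varying trees [6]. The formula for general pairs of nodes, in terms of their tree distance, is stated in [7].

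Two recent works are close to ours. Cagnetta and Acevedo [8, App. B.1] condition on the rule used at the LCA in order to estimate the trace of the correlation matrix. Our proof starts from the same conditioning. Ren, Dandi, Krzakala and Lee [9, App. B] prove lower bounds on the signal transmitted along a single branch, in a variant of the ensemble where uniform marginals are enforced. Eq. (1) requires sharp asymptotics for two dependent branches.

Our tools are classical: the variance formula of survey sampling [10] and Hoeffding's comparison of sampling with and without replacement [11, Theorem 4]. We include the short proofs of both.

## 2 Notation and setup

Let $\mathcal V=\{1,\dots,v\}$. We identify functions on $\mathcal V$ with vectors in $\mathbb R^v$, with Euclidean norm $\|\cdot\|$ and standard basis $(e_\mu)$. A vector is *centred* if its entries sum to zero, and $\Pi$ is the orthogonal projection onto centred vectors. We write $\mathbb P$ for probabilities over the sentences of a fixed grammar, and $\langle\cdot\rangle$ for averages over grammars. All constants in $O(\cdot)$ are absolute.

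### 2.1 The hierarchical generative model

Fix integers $v,s\ge2$, $L\ge1$ and $1\le m\le v^{s-1}$, and set

$$
N=v^s,\qquad f=\frac{m}{v^{s-1}}=\frac{vm}{N}.
$$

Rules are indexed by pairs $\alpha=(a,\psi)\in\mathcal V\times\{1,\dots,m\}$. The rule $\alpha$ rewrites the symbol $a$ as a tuple $r(\alpha)=(r_1(\alpha),\dots,r_s(\alpha))\in\mathcal V^s$. In the RHM, the $vm$ tuples $r(\alpha)$ are drawn uniformly without replacement from $\mathcal V^s$. An independent set of rules is drawn for each level $1,\dots,L$.

A sentence is generated on the $s$-ary tree of depth $L$. The root, at level $L$, carries a uniform symbol. Each node at level $k\geq 1$ picks a uniform $\psi$, independently of everything else. If its symbol is $a$, its children receive the entries of the level-$k$ tuple $r(a,\psi)$. The $d=s^L$ leaves, at level $0$, are the tokens. We denote by $X_A$ the symbol at node $A$.

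## 3 Correlations and tree distance

The correlation between two nodes $A$ and $B$ is

$$
C_{A,B}(\mu,\nu)=\mathbb P\{X_A=\mu,X_B=\nu\}-\mathbb P\{X_A=\mu\}\,\mathbb P\{X_B=\nu\}.
$$

**Theorem 1.** *Let $A$ and $B$ be distinct nodes, neither an ancestor of the other, joined by a path of $D$ edges. For all $\mu,\nu\in\mathcal V$ we have $\langle C_{A,B}(\mu,\nu)\rangle=0$ and, if $D\le\min(v,m)$,*

$$
\big\langle C_{A,B}(\mu,\nu)^2\big\rangle=\frac{1-f}{v^3m^{D-1}}\left[1+O\!\left(\frac1{\sqrt m}+\frac Dm+\frac Dv\right)\right]. \tag{2}
$$

The proof is given in Appendices A and B.

**Decay with distance.** Two tokens with a level-$\ell$ LCA have $D=2\ell$. Hence Eq. (1) holds as $v,m\to\infty$ at any relative rate, including when $f\to0$ or $f\to1$. For $f=1$ both sides vanish.

The tokens at positions $d-t$ and $d$ have a level-$\ell$ LCA exactly when $s^{\ell-1}\le t<s^\ell$. Let $\tilde C(t)$ be the root mean square of their correlation over $\mu$ and $\nu$. Averaging Eq. (2) over the vocabulary gives the plateaus of [2],

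$$
\big\langle\tilde C(t)^2\big\rangle^{1/2}\simeq\sqrt{\frac{1-f}{v^3m^{2\ell-1}}},\qquad s^{\ell-1}\le t<s^\ell .
$$

These follow the power law $t^{-\log m/\log s}$. Equating them with the noise scale $(v^2P)^{-1/2}$ of $P$ examples is how [2] obtains the sample complexities $P_\ell=vm^{2\ell-1}/(1-f)$.

**Origin of the factors.** The proof cuts the grammar into three independent parts.

- At the LCA, the correlation is essentially an average over $vm$ tuples sampled out of $N$. The variance of such an average carries the factor $(1-f)/(vm)$, where $1-f$ is the finite-population correction. The averaged function supplies a further $v^{-2}$.
- Below the LCA, each of the remaining $D-2$ edges averages a centred vector over $m$ rules. This divides its squared norm by about $m$.
- The levels above the LCA only perturb its marginal, which changes the result by a factor $1+O(1/m)$.

**Tuples of tokens.** Replacing one of the two tokens by the $s$-tuple containing it divides the variance by $m$. Appendix C deduces this from Theorem 1.

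## 4 Conclusions

The decay of correlations in the RHM follows from elementary facts about sampling without replacement. Joint statistics of three or four rules never have to be evaluated exactly, because upper bounds suffice wherever they appear. As a result, one argument covers all positions, all vocabulary entries and all rule densities.

**Limitations.** Like the result proved in [2], Theorem 1 concerns a second moment over the ensemble of grammars. We do not prove that $\tilde C(t)$ concentrates for an individual grammar, and we do not claim that the error in Eq. (2) is optimal. The link between correlations and the sample complexity of trained networks is supported in [2] by heuristics and experiments, and is not addressed here.

## A Statistics of the production rules

### A.1 Sampling without replacement

**Lemma 1.** *Let $g$ be a real function on a set of size $M\ge2$, with mean $0$, mean square $\sigma^2$ and mean fourth power $\tau$. Let $g_1,\dots,g_n$ be its values on a uniform sample drawn without replacement. For real weights $c_1,\dots,c_n$,*

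$$
\Big\langle\Big(\sum_\alpha c_\alpha g_\alpha\Big)^2\Big\rangle=\sigma^2\,\frac{M\sum_\alpha c_\alpha^2-\big(\sum_\alpha c_\alpha\big)^2}{M-1}. \tag{3}
$$

*If the weights are nonnegative, this is at most $\sigma^2\sum_\alpha c_\alpha^2$. Moreover,*

$$
\Big\langle\Big(\sum_\alpha g_\alpha\Big)^4\Big\rangle\le n\tau+3n^2\sigma^4. \tag{4}
$$

*Proof.* Since $g$ sums to zero, $\langle g_\alpha g_\beta\rangle=-\sigma^2/(M-1)$ for $\alpha\ne\beta$. Expanding the square gives Eq. (3) and the bound for nonnegative weights.

For Eq. (4), draw $n$ elements independently and uniformly, then enlarge the set of their values uniformly at random to a set $\mathcal S$ of size $n$. By symmetry, $\mathcal S$ is uniform and, given $\mathcal S$, each draw is uniform on $\mathcal S$. Thus the sum of $g$ over $\mathcal S$ is the conditional expectation of its sum over the independent draws. By Jensen's inequality, its fourth moment is at most that of the independent sum, namely $n\tau+3n(n-1)\sigma^4$. ∎

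### A.2 Propagation along one edge

Fix a level and a position $i\in\{1,\dots,s\}$. The *transition operator* $T$ averages a function of the $i$-th child, given the parent:

$$
(Tx)(a)=\frac1m\sum_{\psi=1}^m x\big(r_i(a,\psi)\big).
$$

Set

$$
\rho=\frac{1-1/v}{m}\,\frac{N}{N-1},\qquad\text{so that}\qquad 1-\frac1v\le m\rho\le1 .
$$

**Lemma 2.** *For every fixed centred vector $x$,*

$$
\big\langle\|\Pi Tx\|^2\big\rangle=\rho\,\|x\|^2,\qquad
\big\langle\|\Pi Tx\|^4\big\rangle\le\Big(1+\frac2m+\frac6v\Big)\frac{\|x\|^4}{m^2}.
$$

*Proof.* Assume $\|x\|=1$. The function $g(\lambda)=x(\lambda_i)$ on $\mathcal V^s$ has mean $0$, $\sigma^2=1/v$ and $\tau\le1/v$.

The entry $(\Pi Tx)(a)$ is the sum of the values $g(r(b,\psi))$ with weights $(\delta_{ab}-1/v)/m$. These weights sum to $0$, and their squares sum to $(1-1/v)/m$. By Eq. (3), each of the $v$ entries has second moment $\rho/v$, which proves the identity.

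For the inequality, let $Z_a=m\,(Tx)(a)$. Lemma 1 gives

$$
\langle Z_1^2\rangle\le \frac mv,\qquad \langle Z_1^4\rangle\le \frac mv+\frac{3m^2}{v^2}.
$$

Given the rules of symbol $1$, those of symbol $2$ are sampled from the remaining $N-m$ tuples. On these tuples, $g$ has mean $-Z_1/(N-m)$ and variance at most $(N/v)/(N-m)$. Since $m\le N/v$, both $m/(N-m)$ and $(N/v)/(N-m)$ are at most $1/(v-1)$. Applying Lemma 1 to $g$ minus its new mean,

$$
\big\langle Z_2^2\,\big|\,\text{rules of symbol }1\big\rangle\le\frac m{v-1}+\frac{Z_1^2}{(v-1)^2}.
$$

The $Z_a$ are exchangeable, so

$$
\begin{aligned}
m^4\big\langle\|Tx\|^4\big\rangle&=v\langle Z_1^4\rangle+v(v-1)\langle Z_1^2Z_2^2\rangle\\
&\le vm\langle Z_1^2\rangle+2v\langle Z_1^4\rangle\;\le\; m^2+2m+\frac{6m^2}{v}.
\end{aligned}
$$

Finally, $\|\Pi Tx\|\le\|Tx\|$. ∎

## B Computation of the correlations

Let the LCA of $A$ and $B$ be at level $\ell$, with marginal distribution $\pi$. It uses the rule $\alpha=(a,\psi)$ with probability $w_\alpha=\pi(a)/m\le1/m$.

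Suppose $A$ lies $h\ge1$ edges below the LCA, in the subtree of its $i$-th child. As a function of that child's symbol, the probability of $X_A=\mu$ is $T_{h-1}\cdots T_1e_\mu$. Here $T_1,\dots,T_{h-1}$ are the transition operators along the branch. They belong to distinct levels, so they are independent. They also fix constant vectors, so the centred version of this function is

$$
x=(\Pi T_{h-1})\cdots(\Pi T_1)\,\Pi e_\mu . \tag{5}
$$

Define $h'$, $j$ and $y$ in the same way for $B$ and $\nu$. Then $i\ne j$ and $h+h'=D$.

Let $r$ denote the level-$\ell$ rules, and put $\xi_\alpha=x(r_i(\alpha))$ and $\eta_\alpha=y(r_j(\alpha))$. Given the rule used at the LCA, $X_A$ and $X_B$ are independent. Since adding constants does not change a covariance,

$$
C_{A,B}(\mu,\nu)=S-\bar\xi\,\bar\eta, \tag{6}
$$

where

$$
S=\sum_\alpha w_\alpha\xi_\alpha\eta_\alpha,\qquad \bar\xi=\sum_\alpha w_\alpha\xi_\alpha,\qquad \bar\eta=\sum_\alpha w_\alpha\eta_\alpha .
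$$

The objects $w$, $r$ and $(x,y)$ are independent, because they depend on the rules above, at and below level $\ell$, respectively. We average over each in turn.

### B.1 The level of the LCA

In this subsection, $w$, $x$ and $y$ are fixed and we average over $r$ only. Write

$$
K(w)=\frac{N\|w\|^2-1}{N-1}.
$$

The functions $x(\lambda_i)\,y(\lambda_j)$ and $x(\lambda_i)$ both have mean zero on $\mathcal V^s$. Therefore $\langle S\rangle=0$ and, by Eq. (3),

$$
\langle S^2\rangle=K(w)\,\frac{\|x\|^2\|y\|^2}{v^2},\qquad\langle\bar\xi^{\,2}\rangle=K(w)\,\frac{\|x\|^2}{v}. \tag{7}
$$

Now condition on the $i$-th entries of all the rules, which determine $\bar\xi$, and group the rules by the value of this entry. The only constraint on the tuples is that they be distinct. Hence, within each group, the other entries form a uniform sample without replacement from $\mathcal V^{s-1}$, and different groups are independent. So $\bar\eta$ is a sum of independent terms of mean zero, one per group. Applying Lemma 1 with nonnegative weights to each group,

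$$
\langle\bar\eta\mid r_i\rangle=0,\qquad\langle\bar\eta^{\,2}\mid r_i\rangle\le\frac{\|y\|^2}{v}\,\|w\|^2\le\frac{\|y\|^2}{vm}.
$$

Multiplying by $\bar\xi$ and $\bar\xi^{\,2}$ respectively, averaging, and comparing with Eq. (7),

$$
\langle\bar\xi\,\bar\eta\rangle=0,\qquad\big\langle(\bar\xi\,\bar\eta)^2\big\rangle\le\frac{\langle S^2\rangle}{m}. \tag{8}
$$

### B.2 The levels above the LCA

We show that $\langle K(w)\rangle$ has the same value $\kappa_k$ for all nodes of level $k$, and compute it. At the root, $\|w\|^2=1/(vm)$, so

$$
\kappa_L=\frac{N/(vm)-1}{N-1}=\frac{1-f}{vm}\,\frac N{N-1}.
$$

Consider a level-$k$ node with rule probabilities $w$, and let $\pi'$ be the marginal of its $q$-th child. Then

$$
\pi'(b)-\frac1v=\sum_\alpha w_\alpha\Big(\mathbf 1\{r_q(\alpha)=b\}-\frac1v\Big),
$$

where the level-$k$ rules $r$ are independent of $w$. Applying Eq. (3) with $\sigma^2=(1-1/v)/v$ and summing over $b$ gives

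$$
\langle\|\pi'\|^2\rangle=\frac1v+\Big(1-\frac1v\Big)\kappa_k .
$$

The child's rule probabilities have squared norm $\|\pi'\|^2/m$. Substituting into $K$ yields $\kappa_{k-1}=\kappa_L+\rho\,\kappa_k$. Since $\rho\le1/m$ and $m\ge D\ge2$,

$$
\kappa_\ell=\kappa_L\big(1+\rho+\dots+\rho^{L-\ell}\big)=\frac{1-f}{vm}\Big[1+O\Big(\frac1m+\frac1v\Big)\Big]. \tag{9}
$$

### B.3 The levels below the LCA

Let $U=m^{h-1}\|x\|^2$, $U'=m^{h'-1}\|y\|^2$ and $\delta=D/m+D/v\le2$. We have $\|\Pi e_\mu\|^2=1-1/v$. Applying Lemma 2 to each independent factor in Eq. (5),

$$
\Big(1-\frac1v\Big)^h\le\langle U\rangle\le1,\qquad\langle U^2\rangle\le\Big(1+\frac2m+\frac6v\Big)^{h-1}\le e^{6\delta}.
$$

Thus $\langle U\rangle=1+O(\delta)$ and $\operatorname{Var}U=O(\delta)$, and the same holds for $U'$. However the two branches depend on each other, the Cauchy–Schwarz inequality gives

$$
|\operatorname{Cov}(U,U')|\le\sqrt{\operatorname{Var}U\,\operatorname{Var}U'}=O(\delta),
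\qquad\text{hence}\qquad
\langle UU'\rangle=1+O(\delta). \tag{10}
$$

### B.4 Proof of Theorem 1

Averages now run over the whole grammar. By Eq. (6) and Section B.1, which does not use the assumption $D\le\min(v,m)$, the correlation has mean zero. By independence and Eqs. (7), (9) and (10),

$$
\langle S^2\rangle=\frac{\kappa_\ell\,\langle UU'\rangle}{v^2m^{D-2}}=\frac{1-f}{v^3m^{D-1}}\,\big[1+O(\delta)\big].
$$

By Eqs. (6) and (8) and the triangle inequality in $L^2$,

$$
\Big|\big\langle C_{A,B}(\mu,\nu)^2\big\rangle^{1/2}-\langle S^2\rangle^{1/2}\Big|\le\frac{\langle S^2\rangle^{1/2}}{\sqrt m}.
$$

Combining the last two displays proves Eq. (2). ∎

## C Correlations between a token and a tuple

Let $A$ be a level-$1$ node, $\boldsymbol X$ the tuple of its children, and $B$ a token outside this tuple. Let the LCA of $A$ and $B$ be at level $\ell\ge2$, so that $D=2\ell-1$. Fix a rule index $(a,\psi)$, and let $\boldsymbol\mu=r(a,\psi)$ be the corresponding level-$1$ tuple.

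The tuples of different rules are distinct. Therefore $\boldsymbol X=\boldsymbol\mu$ holds exactly when $X_A=a$ and the node $A$ picks $\psi$. This choice has probability $1/m$ and is independent of $(X_A,X_B)$, so

$$
C(\boldsymbol\mu,\nu):=\mathbb P\{\boldsymbol X=\boldsymbol\mu,X_B=\nu\}-\mathbb P\{\boldsymbol X=\boldsymbol\mu\}\,\mathbb P\{X_B=\nu\}=\frac1m\,C_{A,B}(a,\nu).
$$

By Theorem 1, this correlation has mean zero and, for $2\ell-1\le\min(v,m)$,

$$
\big\langle C(\boldsymbol\mu,\nu)^2\big\rangle=\frac{1-f}{v^3m^{2\ell}}\left[1+O\!\left(\frac1{\sqrt m}+\frac\ell m+\frac\ell v\right)\right].
$$

This is the tuple-token formula of [2, App. F].
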